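# Multiplicative Weights Is Oracle-Optimal for Sample-Efficient Transformation-Invariant Learning

Claude

*Autonomous unpublished manuscript*

## Abstract

Montasser, Shao and Abbe showed that the worst-case risk over $k$ transformations of one source distribution can be minimized to accuracy $\varepsilon$ with $O((d+\log k)/\varepsilon^2)$ examples and $O(\varepsilon^{-2}\log k)$ calls to an ERM oracle for a class of VC dimension $d$. We prove that the number of calls cannot be improved without giving up the small sample size. For every fixed $\alpha>0$, over a broad range of parameters, a learner with at most $k^{-\alpha}\sqrt{dk}$ examples needs $\Omega(\varepsilon^{-2}\log k)$ calls. This holds even if the oracle is exact, the queries and the output are arbitrary, and computation is free. A restriction on the sample size is essential: with $(d+k)\,\mathrm{poly}(\varepsilon^{-1}\log k)$ examples, $O(\varepsilon^{-1}\log k)$ calls suffice. The additive term $k$ in this sample size cannot be replaced by $k^\beta$ for any $\beta<1$.

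## 1 Introduction

A predictor trained on one distribution is often deployed on many others. When those distributions are known transformations of the source, each training example yields an example from every target. Montasser, Shao and Abbe (2024) use this to learn under $k$ shifts with a sample size logarithmic in $k$. For $k$ unrelated distributions, the sample size is linear in $k$.

They also show that the learner needs only black-box access to Empirical Risk Minimization (ERM). Their Algorithm 1, which we call the *MW reduction*, runs Multiplicative Weights over the transformations and averages the oracle's answers. Each call amounts to training a model, so it matters how many calls are needed.

The MW reduction uses little of the freedom that the black-box model allows. A learner could relabel its data, query points it has never seen, or combine the answers nonlinearly. This paper shows that whether this freedom helps depends on the sample size.

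**Our Contributions.** Let $\mathcal H\subseteq\{\pm1\}^{\mathcal X}$ have VC dimension at most $d$, let $\mathcal T$ be a collection of at most $k$ maps $\mathcal X\to\mathcal X$, and let $\mathcal D$ be a distribution on $\mathcal X\times\{\pm1\}$. A randomized predictor is a function $F:\mathcal X\to[-1,1]$ that predicts $+1$ with probability $(1+F)/2$. Its error is $\mathrm{err}(F,T(\mathcal D))=\mathbb E_{\mathcal D}[(1-yF(T(x)))/2]$. The goal is to find $F$ with

$$
\max_{T\in\mathcal T}\mathrm{err}(F,T(\mathcal D))\le \mathsf{OPT}_\infty+\varepsilon,
\qquad
\mathsf{OPT}_\infty=\inf_{h\in\mathcal H}\max_{T\in\mathcal T}\mathrm{err}(h,T(\mathcal D)).
\tag{1}
$$

Informally, the results are as follows.

1. In Section 2 (Theorem 2.1), we prove the main result. Every learner with at most $k^{-\alpha}\sqrt{dk}$ examples needs $\Omega(\varepsilon^{-2}\log k)$ calls. The MW reduction is therefore optimal up to a constant factor, even against competitors that are given far more data.
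2. In Section 3 (Theorem 3.1), we show that the conclusion fails for larger samples. With $(d+k)\,\mathrm{poly}(\varepsilon^{-1}\log k)$ examples, $O(\varepsilon^{-1}\log k)$ calls suffice.
3. Among sample bounds of the form $(d+k^\beta)\,\mathrm{poly}(\varepsilon^{-1}\log k)$, the transition occurs exactly at $\beta=1$ (Corollary 2.2).

**Practical Implications.** A general-purpose wrapper around ERM cannot improve the order of the MW reduction's call count while keeping its sample complexity. To save training runs, it must either exploit structure in $\mathcal H$ or $\mathcal T$, or pay for nearly the same dependence on $k$ as if the targets were unrelated.

## 2 Few Samples: A Lower Bound for All Reductions to ERM

We give the learner a very strong oracle. On a finite domain, a *query* is any vector $w\in\mathbb R^{\mathcal X}$. An *exact ERM oracle* returns the full truth table of some $h\in\mathcal H$ maximizing $\langle w,h\rangle$. Ordinary ERM on a labeled dataset is the special case in which $w(z)$ is the sum of the labels attached to $z$.

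An *$(m,R)$-learner* knows $\mathcal X,\mathcal T,d$ and $\varepsilon$, but not $\mathcal H$ or $\mathcal D$. It receives $S\sim\mathcal D^m$, makes at most $R$ adaptive queries, and outputs any $F:\mathcal X\to[-1,1]$. It may use randomness and unlimited computation.

**Theorem 2.1.** *For every $\alpha\in(0,1/8]$ there is $c>0$ with the following property. Let the integers $k,d$ and the accuracy $\varepsilon$ satisfy*

$$
k^{-c}\le\varepsilon\le c,\qquad \varepsilon^{-3}\ln^2k\le d\le k^{1-4\alpha}.
$$

*Then there are a finite domain $\mathcal X$ and a collection $\mathcal T$ with $|\mathcal T|\le k$ on which every $(m,R)$-learner with*

$$
m\le k^{-\alpha}\sqrt{dk}\qquad\text{and}\qquad R\le c\,\varepsilon^{-2}\ln k
$$

*fails. That is, for some class $\mathcal H$ with $\mathrm{vc}(\mathcal H)\le d$, some deterministic exact ERM oracle and some $\mathcal D$, its output violates (1) with probability at least $0.9$.*

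At constant confidence, the MW reduction uses $O((d+\log k)/\varepsilon^2)$ examples and $O(\varepsilon^{-2}\log k)$ calls (Montasser et al., 2024, Theorem 3.1 and Lemma B.1). Since $k^{-\alpha}\sqrt{dk}\ge dk^\alpha$, it lies within the sample budget of Theorem 2.1. The optimal number of calls is therefore $\Theta_\alpha(\varepsilon^{-2}\log k)$ at every sample size between these two bounds. For the smallest permitted $d$, that range extends from $O(\varepsilon^{-5}\log^2k)$ to beyond $k^{1/2-\alpha}$.

**Corollary 2.2.** *Fix $\beta<1$ and $C>0$. There is $c>0$ such that the following holds whenever $k^{-c}\le\varepsilon\le c$. Suppose a reduction solves (1) with probability at least $1/2$, for every $d$, using at most $(d+k^\beta)(\varepsilon^{-1}\ln k)^C$ examples. Then in the worst case it makes more than $c\,\varepsilon^{-2}\ln k$ calls.*

*Proof.* We may assume $\beta\ge1/2$. Apply Theorem 2.1 with $\alpha=(1-\beta)/4$ and $d=\lfloor k^\beta\rfloor$. Its sample budget is at least $k^{\beta+\alpha}/2$, which exceeds the assumed sample size when $c$ is small. ∎

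### 2.1 The Hard Instance

The domain contains many *cells* with random labels, and each oracle call reveals the labels in a small fraction of them. To succeed, the learner must ask for certain secret cells. The address of each secret cell is split into additive shares, many times independently.

Each training example exposes at most one share. Each oracle answer shows all the shares, but through a channel of bias $O(\varepsilon)$. Unless the sample is large, recovering the addresses takes order $\varepsilon^{-2}\log k$ answers. The remaining work is to make these noisy answers *exact* minimizers for arbitrary queries.

**Parameters.** Put $K=k/d$ and

$$
\ell=\lceil1/\alpha\rceil,\qquad \kappa=24\ell\varepsilon,\qquad
R=\Big\lfloor\frac{\alpha\ln k}{20\ell\kappa^2}\Big\rfloor,\qquad J=\lceil100R/\varepsilon\rceil,
$$

$$
n=\lfloor d/2\rfloor,\qquad N=\lceil k^{-\alpha/2}\sqrt K\rceil,\qquad
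L=\lceil\varepsilon^{-2}\ln k\rceil,\qquad t=\lceil288\ln k\rceil .
$$

Let $\Delta$ be the largest multiple of $J$ that is at most $K^{1/(2\ell)}$. Let $B$ be a sufficiently large integer, chosen in the proof of Lemma 2.6.

Throughout, $c$ is small in terms of $\alpha$. Then $k$ is large, and each fixed power of $\varepsilon^{-1}\ln k$ that appears below is smaller than the required positive power of $k$. In particular,

$$
\kappa\le\tfrac14,\qquad R\ge c\varepsilon^{-2}\ln k,\qquad \Delta\ge\tfrac12K^{1/(2\ell)},\qquad L\le k,\qquad nN\Delta^\ell\le k.
$$

We may assume that the learner makes exactly $R$ calls.

**Domain.** The domain $\mathcal X$ has three disjoint parts.

- A *site* is a tuple $(p,g,i,a)\in[n]\times[N]\times[\ell]\times\mathbb Z_\Delta$, and it contains $L$ points. Let $Z$ be the set of all site points. Then $t\le|Z|\le k^2$.
- A *cell* is a pair $(p,s)\in[n]\times\mathbb Z_J$. It contains the points $(p,s,b,\xi)$ with $b\in[B]$ and $\xi\in\{\pm1\}$.
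- The *source points* are the pairs $(i,l)\in[\ell]\times[L]$ and the pairs $(b,\boldsymbol\xi)\in[B]\times\{\pm1\}^{[n]\times\mathbb Z_J}$.

We call $p$ a *group* and $(p,g)$ a *block*.

**Transformations.** There is one map $T_{p,g,\mathbf a}$ for each block $(p,g)$ and each $\mathbf a\in\mathbb Z_\Delta^\ell$. Let $s=\sum_i a_i \bmod J$. The map sends $(i,l)$ to the $l$-th point of the site $(p,g,i,a_i)$, sends $(b,\boldsymbol\xi)$ to $(p,s,b,\xi_{p,s})$, and fixes every other point.

**Distribution.** Draw independent uniform *secrets* $s_p^\star\in\mathbb Z_J$. Independently for each block, draw *shares* $\mathbf a^\star_{p,g}\in\mathbb Z_\Delta^\ell$ uniformly subject to

$$
\textstyle\sum_i a^\star_{p,g,i}\equiv s_p^\star\pmod J .
$$

Call the sites $(p,g,i,a^\star_{p,g,i})$ *marked*, the maps $T_{p,g,\mathbf a^\star_{p,g}}$ *planted*, and the cells $(p,s_p^\star)$ *secret*. Also draw independent uniform signs $\sigma_{p,s}(b)$.

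The distribution $\mathcal D$ is the uniform mixture of three types of example:

1. a uniform source point $(i,l)$, with label $+1$;
2. a uniform point of a uniform marked site, with label $-1$;
3. the source point $(b,(y\sigma_{p,s}(b))_{p,s})$ with label $y$, where $b$ and $y$ are independent and uniform.

**Hypothesis class.** Let $\mu\in\mathbb R^Z$ equal $0$ on marked sites and $\kappa$ elsewhere. Given the shares, draw the following vectors in $\{\pm1\}^Z$ independently.

- The vector $u^\star$ has mean $\mu$ and independent coordinates.
- Each of $Y_1,\dots,Y_{k^3}$ has mean $2\mu$, is constant on every site, and is independent across sites.

Let $\mathcal F_0\subseteq\{\pm1\}^Z$ consist of the rows of a Hadamard matrix and their negatives, restricted to $|Z|$ columns. We take the order of the matrix in $[|Z|,2|Z|)$. Fix an ordering of $Z$. Let $\mathcal F$ consist of the vectors obtained by cutting $Z$ into at most $t+1$ intervals and using a member of $\mathcal F_0$ on each.

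Let $\mathcal G_0$ be the set of vectors within Hamming distance $t$ of $\mathcal F$. For $j\ge1$, let $\mathcal G_j$ be the Hamming ball of radius $t$ around $Y_j$. The members of $\mathcal G=\bigcup_{j\ge0}\mathcal G_j$ are the *decoys*.

For $u\in\{\pm1\}^Z$ and $\mathbf s\in\mathbb Z_J^n$, let $h_{u,\mathbf s}$ equal $u$ on $Z$, equal $\xi\,\sigma_{p,s_p}(b)$ at each point $(p,s_p,b,\xi)$, and equal $-1$ elsewhere. We say that $h_{u,\mathbf s}$ *opens* the cells $(p,s_p)$. Define

$$
\mathcal H=\{h_{u,\mathbf s}: u\in\mathcal G\cup\{u^\star\},\ \mathbf s\in\mathbb Z_J^n\}.
$$

**Oracle.** The maximization of $\langle w,h_{u,\mathbf s}\rangle$ separates into a choice of $u$ and a choice of $\mathbf s$. The oracle takes the lexicographically first optimal $\mathbf s$, which depends only on $w$ and $\sigma$. It takes $u=u^\star$ only if this is strictly better than every decoy. Otherwise it finds the least $j$ for which $\mathcal G_j$ contains an optimum, and takes the lexicographically first optimum in $\mathcal G_j$.

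### 2.2 Analysis

The *decoy run* is the execution of the learner in which the oracle follows the same rule but never considers $u^\star$. The probabilities below are over the instance, the sample and the learner's coins. The four lemmas are proved in Appendix A.

**Lemma 2.3.** *We always have $\mathrm{vc}(\mathcal H)\le d$. With probability at least $0.99$, $\mathsf{OPT}_\infty\le\frac12-2\varepsilon$.*

**Lemma 2.4.** *With probability at least $0.99$, the real run coincides with the decoy run.*

**Lemma 2.5.** *With probability at least $0.98$, the answers in the decoy run open fewer than $\varepsilon n$ secret cells in total.*

**Lemma 2.6.** *With probability at least $0.99$, the following holds for every cell that the decoy run never opens: its output has error at least $\frac12-\varepsilon$ on type 3 examples mapped into that cell.*

*Proof of Theorem 2.1.* All four events hold with probability at least $0.95$. Suppose they do, and let $F$ be the output. Average its error over the $nN$ planted transformations.

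Under this average, examples of types 1 and 2 both land uniformly on the points of the marked sites, with opposite labels. Together they contribute exactly $1/3$, whatever $F$ is. Type 3 examples land in a uniformly random secret cell. Lemmas 2.5 and 2.6 therefore give

$$
\max_{T\in\mathcal T}\mathrm{err}(F,T(\mathcal D))
\ge\frac13+\frac{1-\varepsilon}3\Big(\frac12-\varepsilon\Big)
\ge\frac12-\frac\varepsilon2>\mathsf{OPT}_\infty+\varepsilon .
$$

By averaging, the learner fails with probability at least $0.95$ on some fixed instance. ∎

## 3 Many Samples: A Reduction with Fewer Calls

A learner that sees every share solves the instance above easily. This leaves a natural question:

> Could a different instance force $\Omega(\varepsilon^{-2}\log k)$ calls at every sample size?

The answer is no, and a sample size nearly linear in $d+k$ already suffices to do better. We assume the usual measurability conditions on $\mathcal H$.

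**Theorem 3.1.** *For every $\mathcal H$ with $\mathrm{vc}(\mathcal H)\le d$, every $\mathcal T=\{T_1,\dots,T_k\}$, every $\mathcal D$ and all $\varepsilon,\delta\in(0,1/2)$, Algorithm A solves (1) with probability at least $1-\delta$. It uses $O(\varepsilon^{-1}\ln2k)$ ERM calls and $m=(d+k+\ln\frac1\delta)\,(\varepsilon^{-1}\ln2k)^{O(1)}$ examples.*

The MW reduction takes small steps because the error of an oracle answer can vary greatly between transformations. Algorithm A maintains a model that guesses which transformation and label produced a given point. It subtracts from each answer the part that this model explains. Any variation that remains improves the model, and the improvement pays for a large step.

**State.** Let $\mathbb E_j$ denote the average over $(z,y)\in T_j(S)$. Put

$$
\Lambda=\ln2k,\qquad\gamma=\varepsilon/4,\qquad W=\sqrt{k+1}/\gamma,\qquad v=\min_{h\in\mathcal H}\max_j\mathrm{err}(h,T_j(S)).
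$$

The state consists of a scale $\lambda>0$, a score $f:\mathcal X\to\mathbb R$, and positive probability vectors $q(\cdot\mid z)$ on $[k]\times\{\pm1\}$. It determines

$$
L_j=\mathbb E_j\Big[\ln\big(1+e^{\lambda-yf(z)}\big)+\frac14\ln\frac1{q(j,y\mid z)}\Big],\qquad
\Psi=\ln\sum_je^{L_j},\qquad Q_j=e^{L_j-\Psi}.
$$

Write $\mathbb E=\sum_jQ_j\mathbb E_j$ and $b=b(z,y)=1/(1+e^{yf(z)-\lambda})$. Define features $\phi=(\phi_0,\dots,\phi_k)$ by

$$
\phi_0(z)=\sum_{j,y}y\,(1-b(z,y))\,q(j,y\mid z),\qquad \phi_j(z)=\sum_yy\,b(z,y)\,q(j,y\mid z).
$$

For $\|w\|_2\le W$, let $\bar h_w=\mathrm{clip}\langle w,\phi\rangle$, where $\mathrm{clip}$ truncates to $[-1,1]$. These quantities always refer to the current state.

> **Algorithm A: Reduction with a Posterior Model**
>
> **Input:** an ERM oracle, the sample $S$, and $\mathcal T$.
>
> Start with $f=0$ and uniform $q$. Set $R=\lceil96\Lambda/\gamma\rceil$. For $r=2,\dots,R$:
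>
> 1. Set $\lambda=r/48$ and multiply $f$ by $r/(r-1)$.
> 2. Replace $(f,q)$ by $(\tau f,\ \tau q+\frac{1-\tau}{2k})$, where $\tau\in[0,1]$ minimizes $\Psi$.
> 3. If $\mathbb E[by\bar h_w]>\gamma$ for some $\|w\|_2\le W$, add $\frac\gamma4\bar h_w$ to $f$ and return to Step 2.
> 4. Call ERM on the datasets $T_j(S)$ with weights $Q_j$, and let $h$ be the answer.
> 5. Choose $\|w\|_2\le W$ with $\|\mathbb E[(h-\bar h_w)\phi]\|_1\le\gamma$. Put $g=(h-\bar h_w)/2$, $\ \rho_j=\mathbb E_j[byg]$, and $\psi(j,y,z)=yg(z)\,(b\rho_j+1-b)$.
> 6. Add $g/12$ to $f$. Multiply $q(j,y\mid z)$ by $1+\psi(j,y,z)/6$, and renormalize for each $z$.
>
> **Output:** $F=\mathrm{clip}(f/\lambda)$.

**Remark 3.2.** The analysis needs only $\mathbb E[(1-yh)/2]\le v+\gamma/4$ in Step 4. Ordinary ERM achieves this if the weights are approximated by repeating examples. Step 3 uses no oracle calls, but we do not claim that it runs in polynomial time.

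The next two lemmas are proved in Appendix B.

**Lemma 3.3.** *Steps 2–3 never increase $\Psi$, and they stop after $O((\lambda+\Lambda)/\gamma^2)$ repetitions. Step 5 can always be carried out. Step 6 changes $G:=\Psi-2\lambda(v+\gamma)$ to a value at most $G-(G-2\Lambda)/(24\lambda)$.*

**Lemma 3.4.** *For $m$ as in Theorem 3.1, with probability at least $1-\delta$, we have $v\le\mathsf{OPT}_\infty+\varepsilon/4$ and $\mathrm{err}(F,T_j(\mathcal D))\le\mathrm{err}(F,T_j(S))+\varepsilon/4$ for all $j$.*

*Proof of Theorem 3.1.* For $a\ge1$ we have $\ln\sum_ie^{ax_i}\le a\ln\sum_ie^{x_i}$. Apply this inside $L_j$ and then to $\Psi$, using $\ln(1/q)\ge0$. It follows that Step 1 changes $G$ to at most $\frac r{r-1}G$.

Let $G_r$ be the value of $G$ after round $r$. Lemma 3.3 gives $G_2\le2\Lambda$ and, for $r\ge3$,

$$
G_r\le\frac{r-2}{r-1}\,G_{r-1}+\frac{4\Lambda}r .
$$

By induction, $G_r\le4\Lambda$. Since $1-yF\le(\lambda-yf)_+/\lambda$, the output satisfies

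$$
\mathrm{err}(F,T_j(S))\le\frac{L_j}{2\lambda}\le\frac{\Psi}{2\lambda}\le v+\gamma+\frac{96\Lambda}R\le v+\frac\varepsilon2
$$

for every $j$. Lemma 3.4 completes the proof. ∎

## 4 Related Work and Discussion

**Lower Bounds for Multiplicative Weights and Boosting.** Klein and Young (2015) prove an $\Omega(\varepsilon^{-2}\log k)$ iteration bound for Dantzig–Wolfe methods, whose output is a convex combination of oracle answers. Freund (1995) proves a lower bound for boosting in which the weak learner returns noisy copies of the target. Our vectors $Y_j$ follow these constructions. Theorem 3.1 shows that such a bound cannot extend to arbitrary reductions for (1) unless the sample size enters the argument.

**Nonlinear Aggregation.** Alon, Gonen, Hazan and Moran (2023) reduce the number of boosting rounds from quadratic to nearly linear in the inverse edge, using complex aggregation rules. Their general sample bound is exponential in the dual VC dimension. This is the closest published precedent we know for Theorem 3.1. Step 3 of Algorithm A is inspired by multicalibration (Hébert-Johnson et al., 2018) and decision calibration (Zhao et al., 2021).

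**Oracle Lower Bounds in Learning.** For adversarially robust learning with perturbation sets $\mathcal U$, Montasser, Hanneke and Srebro (2020) show that $\Omega(\log|\mathcal U|)$ calls to a PAC learner can be necessary. Montasser (2026) lower bounds the number of robust ERM calls by the dual VC dimension. That proof also hides labels in a large domain to defeat improper learners, as our Lemma 2.6 does. Okoroafor (2026) proves sample lower bounds for multicalibration with polynomially many ERM calls. These results concern different objectives. We know of no earlier lower bound matching the MW reduction for learners with arbitrary output.

**Multi-Distribution Learning.** For $k$ unrelated distributions, the sample complexity is $\tilde\Theta((d+k)/\varepsilon^2)$ (Haghtalab, Jordan and Zhao, 2022; Peng, 2024; Zhang et al., 2024). The regime of Theorem 2.1 lies below this, so it does not arise there. The construction relies on the feature that makes transformations cheap: one type 2 example serves as a negative example for all $k$ targets, yet exposes only one share.

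**Secret Sharing.** Lemma 2.5 uses the Fourier analysis of additive secret sharing under independent leakage, as in Benhamouda et al. (2018). The split into large and small coordinates in Lemma 2.4 is familiar from the study of Rademacher sums (Montgomery-Smith, 1990).

**Open Questions.** Corollary 2.2 locates the transition for additive sample bounds, but for small $d$ the range between $\sqrt{dk}$ and $k$ remains open. The lower bound also requires $d\ge\varepsilon^{-3}\ln^2k$, and classes of constant VC dimension may need fewer calls. Finally, we do not know whether the guarantee of Theorem 3.1 can be achieved in polynomial time.

## A Proofs for Section 2

Let $\Pi$ record the type of each training example and the uniform indices used to draw it. These indices are $(i,l)$ for type 1, $(p,g,i,l)$ for type 2, and $(b,y)$ for type 3. Then $\Pi$ is independent of the instance.

Call the share $a^\star_{p,g,i}$ *exposed* if some type 2 example uses the indices $(p,g,i)$. The sample is determined by $\Pi$, the signs $\sigma$ and the exposed shares.

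### Proof of Lemma 2.3

The class $\mathcal H$ is a product, over disjoint domains, of $\mathcal G\cup\{u^\star\}$ and one cell class for each group. The members of a cell class have pairwise disjoint positive sets, so its VC dimension is at most one. Also,

$$
|\mathcal G|\le(|Z|+1)^t\big(k^3+(|Z|+1)^t(4|Z|)^{t+1}\big)=e^{O(\ln^2k)}.
$$

Hence $\mathrm{vc}(\mathcal H)\le n+O(\ln^2k)\le d$.

There are at most $k$ sites. By Hoeffding's inequality, except with probability $2ke^{-18L\varepsilon^2}\le0.01$, the average of $u^\star$ on every site is within $6\varepsilon$ of its mean. Assume this, and consider $h_{u^\star,\mathbf s^\star}$.

A transformation that is not planted sends type 1 examples to $\ell$ sites, at least one of which is unmarked. The average of $u^\star$ on their images is at least $\kappa/\ell-6\varepsilon=18\varepsilon$. The error is therefore at most

$$
\frac13\Big(\frac{1-18\varepsilon}2+\frac{1+6\varepsilon}2+\frac12\Big)=\frac12-2\varepsilon .
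$$

A planted transformation sends type 3 examples to a secret cell, where the hypothesis is always correct. Its error is at most $(1+6\varepsilon)/3\le\frac12-2\varepsilon$. ∎

### Proof of Lemma 2.4

Let $\bar Y$ be the average of the $Y_j$. Since $\mathbb E\|\bar Y-2\mu\|_2^2\le|Z|/k^3$, we have $\|\bar Y-2\mu\|_2\le1$ except with probability $1/k$. Assume this, and condition on everything except $u^\star$. The queries of the decoy run are now fixed. It suffices to prove that, for every $w\in\mathbb R^Z$,

$$
\Pr\Big[\langle w,u^\star\rangle>\max_{u\in\mathcal G}\langle w,u\rangle\Big]\le\frac2k. \tag{2}
$$

Indeed, the two runs then differ with probability at most $(2R+1)/k\le0.01$.

Let $I$ index $t$ coordinates of $w$ of largest absolute value. Put $A=\sum_{z\in I}|w(z)|$ and $a=\min_{z\in I}|w(z)|$. Let $w'$ be $w$ with its coordinates in $I$ set to zero. We claim that

$$
\max_{u\in\mathcal F}\langle w',u\rangle\ge\frac{\sqrt t}3\|w'\|_2-ta. \tag{3}
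$$

If $a\ge\|w'\|_2/\sqrt t$, this holds because $\mathcal F=-\mathcal F$. Otherwise every coordinate satisfies $w'(z)^2<\|w'\|_2^2/t$. Scan $Z$ in order, closing an interval as soon as its sum of squares reaches $\|w'\|_2^2/t$. This produces between $(t-1)/2$ and $t$ closed intervals, and at most one leftover interval. By Parseval's identity, on each interval some member of $\mathcal F_0$ has inner product with $w'$ at least the norm of $w'$ there. The total is at least $\frac{t-1}{2\sqrt t}\|w'\|_2$, which proves (3).

Some $Y_j$ satisfies

$$
\langle w',Y_j\rangle\ge\langle w',\bar Y\rangle\ge2\langle w',\mu\rangle-\|w'\|_2 .
$$

Overwrite both this vector and the maximizer in (3) by $\mathrm{sign}(w)$ on $I$. Both results are decoys. Averaging their values and using $t\ge36$ gives

$$
\max_{u\in\mathcal G}\langle w,u\rangle\ge A-\frac{ta}2+\langle w',\mu\rangle+\frac{\sqrt t}{12}\|w'\|_2. \tag{4}
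$$

Each coordinate of $u^\star$ takes either sign with probability at least $3/8$. Except with probability $e^{-t/32}$, it therefore disagrees with $\mathrm{sign}(w)$ on at least $t/4$ points of $I$. In that case $I$ contributes at most $A-ta/2$ to $\langle w,u^\star\rangle$.

By Hoeffding's inequality, except with probability $e^{-t/288}$,

$$
\langle w',u^\star\rangle\le\langle w',\mu\rangle+\frac{\sqrt t}{12}\|w'\|_2 .
$$

Both exceptional probabilities are at most $1/k$, so comparison with (4) proves (2). ∎

### Proof of Lemma 2.5

The oracle's choice among the $Y_j$ can itself leak information, so we first fix that choice. For $\mathbf j\in\{0,\dots,k^3\}^R$, define the *$\mathbf j$-run* by taking the $r$-th site vector to be the lexicographically first maximizer in $\mathcal G_{j_r}$. Cells are chosen as usual. The decoy run always equals one of these at most $k^{4R}$ runs.

Fix $\mathbf j$, and condition on $\Pi$, $\sigma$ and the learner's coins. Let $O_p$ consist of the exposed shares of group $p$, together with the values of the vectors $Y_{j_r}$, $j_r\ne0$, on the sites of group $p$. The $\mathbf j$-run is a function of $(O_p)_p$. The pairs $(s_p^\star,O_p)$ are independent across $p$.

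**One share.** Suppose an unexposed share $a^\star$ is uniform on $\mathbb Z_\Delta$. Its observation $O$ consists of at most $R$ independent signs at each symbol $a\in\mathbb Z_\Delta$. These have mean $0$ at $a^\star$ and mean $2\kappa$ elsewhere.

Let $X_a$ be the likelihood ratio of the signs at $a$, for mean $0$ against mean $2\kappa$. The posterior probability of $a$ is proportional to $X_a$. Given $a^\star$, the variables $X_a$ with $a\ne a^\star$ are independent, with mean $1$ and a common second moment

$$
V\le(1-4\kappa^2)^{-R}\le e^{5\kappa^2R}\le k^{\alpha/(4\ell)} .
$$

Moreover, $\mathbb E X_{a^\star}=V$. By Chebyshev's inequality, $\sum_{a\ne a^\star}X_a<(\Delta-1)/2$ with probability at most $4V/(\Delta-1)$. A fresh draw $a'$ from the posterior therefore satisfies

$$
\Pr[a'=a^\star]=\mathbb E\frac{X_{a^\star}}{\sum_aX_a}\le\frac{6V}{\Delta-1}\le\theta:=24\,k^{\alpha/(4\ell)}K^{-1/(2\ell)} .
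$$

Let $\chi$ be a nontrivial character of $\mathbb Z_J$, viewed as a character of $\mathbb Z_\Delta$. By symmetry, given $a'\neq a^\star$, the pair $(a^\star,a')$ is uniform over distinct pairs. The conditional mean of $\chi(a^\star)\overline{\chi(a')}$ is then $-1/(\Delta-1)$. Hence

$$
\mathbb E\,\big|\mathbb E[\chi(a^\star)\mid O]\big|^2=\mathbb E\big[\chi(a^\star)\overline{\chi(a')}\big]\le\theta. \tag{5}
$$

**One group.** Let $P_s$ be the law of $O_p$ given $s_p^\star=s$. Let $P$ be its law when all shares in the group are independent and uniform. Both laws are products over blocks. In one block, write $O^{(i)}$ for the observation of the $i$-th share. The likelihood ratio of $P_s$ to $P$ for that block is

$$
J\cdot P\Big(\sum_ia_i^\star\equiv s\ \Big|\ O^{(1)},\dots,O^{(\ell)}\Big)
=1+\sum_{\chi\ne1}\overline{\chi(s)}\prod_{i=1}^\ell\mathbb E_P[\chi(a_i^\star)\mid O^{(i)}].
$$

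The factors in each product are independent under $P$. Suppose the block has $r_{p,g}$ exposed shares. By (5) and the triangle inequality in $L^2$, its chi-squared divergence is at most $J^2\theta^{\ell-r_{p,g}}$. This also bounds its KL divergence. Summing over blocks and applying Pinsker's inequality gives

$$
\mathrm{TV}(P_s,P)\le\sqrt{\Xi_p},\qquad \Xi_p:=J^2\sum_{g=1}^N\theta^{\ell-r_{p,g}}. \tag{6}
$$

**The exposed shares.** The quantities $\Xi_p$ depend only on $\Pi$, and not on $\mathbf j$. By a union bound over tuples of examples, any $r$ specified shares are all exposed with probability at most $\rho^r$, where

$$
\rho=\frac m{nN\ell}\le k^{-\alpha/2}\le K^{-1/(2\ell)} .
$$

Summing over the possible sets of exposed shares in a block gives

$$
\mathbb E_\Pi\,\Xi_p\le J^2N(\theta+\rho)^\ell\le2\cdot25^\ell J^2k^{-\alpha/4}\le(\varepsilon/10^4)^2 .
$$

By the inequalities of Jensen and Markov, $\sum_p\sqrt{\Xi_p}\le\varepsilon n/100$ with probability at least $0.99$. Fix such a $\Pi$.

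**All groups.** Let $\pi_p$ be the largest posterior probability, given $O_p$, that $s_p^\star$ lies in a set of $R$ values. Let $A(O_p)$ be a set attaining it. By (6),

$$
\mathbb E\,\pi_p=\frac1J\sum_sP_s\big(s\in A(O_p)\big)\le\frac RJ+\sqrt{\Xi_p}.
$$

Thus $\sum_p\mathbb E\,\pi_p\le\varepsilon n/50$.

Given all the observations, the secrets are independent, and the $\mathbf j$-run opens a fixed set of at most $R$ cells in each group. The $\pi_p$ are also independent. With $\nu=\lceil\varepsilon n\rceil$, the probability of opening at least $\nu$ secret cells is therefore at most

$$
\sum_{I\subseteq[n],\,|I|=\nu}\ \prod_{p\in I}\mathbb E\,\pi_p\le\frac{(\varepsilon n/50)^\nu}{\nu!}\le\Big(\frac e{50}\Big)^\nu\le16^{-\varepsilon n}.
$$

Finally, $\varepsilon n\ge\frac13\varepsilon^{-2}\ln^2k\ge R\log_2k+2$. A union bound over $\mathbf j$ gives failure probability at most $k^{4R}16^{-\varepsilon n}\le0.01$. Adding the probability of a bad $\Pi$ proves the lemma. ∎

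### Proof of Lemma 2.6

Fix a sequence of $R$ cell choices in $\mathbb Z_J^n$, and a cell $(p,s)$ that none of them opens. Consider the run that is forced to use these choices, with site vectors chosen from $\mathcal G$ by the usual rule. Given $\Pi$, its output $F$ is independent of the signs $\sigma_{p,s}(b)$ at the indices $b$ absent from the sample.

The error of $F$ on type 3 examples mapped into $(p,s)$ is

$$
\frac12-\frac1{4B}\sum_{b=1}^B\sigma_{p,s}(b)\big(F(p,s,b,+1)-F(p,s,b,-1)\big).
$$

If $B\ge k/\varepsilon$, the sampled indices reduce the error by at most $m/(2B)\le\varepsilon/2$. By Hoeffding's inequality, the other indices reduce it by more than $\varepsilon/2$ with probability at most $e^{-B\varepsilon^2/2}$.

The decoy run is one of these forced runs. Choose $B\ge k/\varepsilon$ with $nJ^{nR+1}e^{-B\varepsilon^2/2}\le0.01$, and take a union bound over all sequences and cells. ∎

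## B Proofs for Section 3

### Proof of Lemma 3.3

If $yf$ increases by $x\in[-1,1]$, then $\ln(1+e^{\lambda-yf})$ changes by

$$
-x+\ln\big(1+(1-b)(e^x-1)\big)\le-bx+(1-b)x^2. \tag{7}
$$

**Step 2.** This step does not increase $\Psi$, since $\tau=1$ is allowed. Applying it twice multiplies the two values of $\tau$, so $\tau=1$ is a minimizer at the new state. The derivative in $\tau$ there is nonpositive:

$$
-\mathbb E[byf]+\frac14\mathbb E\Big[\frac1{2kq}-1\Big]\le0 .
$$

We also have the three elementary bounds

$$
\ln\frac1q\le\Lambda+\frac1{2kq}-1,\qquad
\ln(1+e^{\lambda-yf})\le b(\lambda-yf)+\ln2,\qquad
\Psi\le\sum_jQ_jL_j+\ln k .
$$

Combining them shows that, after Step 2,

$$
0\le\Psi\le\lambda\,\mathbb E[b]+2\Lambda. \tag{8}
$$

**Step 3.** Put $\eta=\gamma/4$. By (7) and the inequality $e^x\le1+x+x^2$ on $[-1,1]$, each update changes $\Psi$ by at most $-\eta\gamma+2\eta^2=-\gamma^2/8$. The bound on the number of repetitions follows from (8). When the loop ends, (8) holds and $\mathbb E[by\bar h_w]\le\gamma$ for all $\|w\|_2\le W$.

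**Step 5.** Let $H(x)=\int_0^x\mathrm{clip}(u)\,du$. Let $w\in\mathbb R^{k+1}$ minimize

$$
\mathbb E\big[H(\langle w,\phi\rangle)-h\langle w,\phi\rangle\big]+\frac{\|w\|_2^2}{2W^2}.
$$

The first term is at least $-1/2$, and the objective vanishes at $0$. Hence $\|w\|_2\le W$. Stationarity gives $\mathbb E[(h-\bar h_w)\phi]=w/W^2$, whose $\ell_1$ norm is at most $\sqrt{k+1}/W=\gamma$.

**Step 6.** All expectations below refer to the state before the update. Note that $|g|$, $|\rho_j|$ and $|\psi|$ are at most $1$. Put

$$
s_j=\mathbb E_j[(1-b)g^2],\qquad V=\sum_jQ_j(\rho_j^2+s_j),\qquad U=\mathbb E\Big[(1-b)\frac{1-yh}2\Big].
$$

Let $A_j$ and $B_j$ be the changes in the first and second terms of $L_j$. By the Cauchy–Schwarz inequality,

$$
\Psi_{\rm new}-\Psi\le\frac12\ln\sum_jQ_je^{2A_j}+\frac12\ln\sum_jQ_je^{2B_j}. \tag{9}
$$

*The score update.* By (7), $2A_j\le x_j:=-\rho_j/6+s_j/72$. We have $|x_j|\le1$ and $x_j^2\le\rho_j^2/18+s_j/72$. Using $e^x\le1+x+x^2$ gives

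$$
\frac12\ln\sum_jQ_je^{2A_j}\le-\frac{\mathbb E[byg]}{12}+\frac V{36}. \tag{10}
$$

*The model update.* Put $u=1+\psi/6$ and $\bar u(z)=\sum_{j,y}q(j,y\mid z)\,u(j,y,z)$. Then $B_j=\frac14\mathbb E_j\ln(\bar u/u)$. The inequalities of Jensen and Cauchy–Schwarz give

$$
\sum_jQ_je^{2B_j}\le\mathbb E\sqrt{\bar u/u}\le\sqrt{\mathbb E[\bar u]\;\mathbb E[1/u]} .
$$

By the definition of $\phi$ and the choice of $w$,

$$
\mathbb E[\bar u]-1=\frac16\,\mathbb E\Big[g\Big(\phi_0+\sum_{j=1}^k\rho_j\phi_j\Big)\Big]\le\frac\gamma{12}.
$$

Checking the two cases $yh=\pm1$ shows that $g^2\le(1-yh)+yg$. Hence $\mathbb E\psi\ge V-2U$. By convexity, $\psi^2\le g^2(b\rho_j^2+1-b)$, so $\mathbb E\psi^2\le V$. Since $1/(1+x)\le1-x+2x^2$ for $|x|\le1/2$,

$$
\mathbb E[1/u]-1\le-\frac{V-2U}6+\frac V{18}=-\frac V9+\frac U3 .
$$

Using $\ln x\le x-1$, we conclude that

$$
\frac12\ln\sum_jQ_je^{2B_j}\le\frac\gamma{48}-\frac V{36}+\frac U{12}. \tag{11}
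$$

*Combining the updates.* The terms involving $V$ in (10) and (11) cancel. By the guarantee of Step 4, the stopping condition of Step 3, and (8),

$$
\mathbb E[byg]-U=\frac{\mathbb E[b]}2-\mathbb E\Big[\frac{1-yh}2\Big]-\frac{\mathbb E[by\bar h_w]}2
\ge\frac{\Psi-2\Lambda}{2\lambda}-v-\frac{3\gamma}4 .
$$

Substituting into (9) gives

$$
\Psi_{\rm new}-\Psi\le-\frac1{12}\Big(\frac{\Psi-2\Lambda}{2\lambda}-v-\gamma\Big)=-\frac{G-2\Lambda}{24\lambda}.\qquad∎
$$

### Proof of Lemma 3.4

We may assume $d\ge1$. The bound on $v$ follows by applying Hoeffding's inequality to one nearly optimal hypothesis, with a union bound over the $k$ transformations.

By Lemma 3.3, the algorithm makes at most $\Gamma=O(R^2/\varepsilon^2)$ updates. Its output has the form

$$
F(z)=\Phi(h_2(z),\dots,h_R(z)),
$$

where $h_r$ is the answer in round $r$. The aggregation rule $\Phi$ is determined by the order of the updates and their parameters $\tau,w,\rho$. Each update has $O(k)$ parameters, all bounded by $W$.

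For any admissible parameters, $|f|\le R\Gamma$, the vector $q$ stays in the simplex, and the normalizing denominator in Step 6 is at least $5/6$. Each update is therefore $(2k/\varepsilon)^{O(1)}$-Lipschitz in its parameters and in $(f(z),q(\cdot\mid z))$. It follows that $\Phi$ is $(2k/\varepsilon)^{O(\Gamma)}$-Lipschitz in its $O(k\Gamma)$ parameters.

There are $2^{O(\Gamma)}$ possible orders of updates. Hence all possible rules $\Phi$ have a sup-norm $(\varepsilon/16)$-cover $\mathcal N$, independent of the sample, with

$$
\ln|\mathcal N|=O\big(k\Gamma^2\ln(2k/\varepsilon)\big).
$$

Fix $\Phi\in\mathcal N$ and $j\in[k]$. As $h_2,\dots,h_R$ range over $\mathcal H$, the Sauer–Shelah lemma allows at most $(em/d)^{dR}$ loss vectors on any $m$ examples. Apply symmetrization, Massart's finite class lemma and McDiarmid's inequality, and take a union bound over $\Phi$ and $j$. With probability at least $1-\delta/2$, all the deviations between empirical and population error are

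$$
O\left(\sqrt{\frac{dR\ln(em/d)+\ln|\mathcal N|+\ln(2k/\delta)}m}\right).
$$

This is at most $\varepsilon/8$ for $m=(d+k+\ln\frac1\delta)(\varepsilon^{-1}\ln2k)^{O(1)}$. Passing from the cover to the actual output adds at most $\varepsilon/8$. ∎
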